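# Cascading Bandits with Delayed Feedback and Frequency Control: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cao, Zhang and Qi bound the regret of a UCB algorithm for cascading bandits with abandonment, frequency control and delayed feedback by $C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{\max}$. We give a short, self-contained proof of this bound. It follows a single quantity, the optimistic payoff still expected from the users in the system. It uses no coupling and no property of the optimal order, and it treats unequal rewards directly. Delays are bounded and do not depend on the response being reported, and the UCB indices are truncated at one. For a re-targeting window $D$ and rewards in $[0,R_{\max}]$, we obtain $C_1=21DR_{\max}$ and $C_2=2R_{\max}$ for all $T\ge2$.

## 1 Introduction

A recommender that sends more messages has more chances of a click, but it is also more likely to drive the user away. Wang et al. [1] model this trade-off as a cascading bandit. The agent chooses up to $M$ out of $N$ messages for each user and sends them over a window of $D$ periods. Responses may take up to $\tau_{\max}$ periods to arrive. Theorem 3.4 of [1] states that their UCB algorithm (Algorithm 2 there) satisfies

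$$
\mathrm{Reg}(T)\le C_1(N+M^2)\sqrt{T\log T}+C_2N\tau_{\max}. \tag{1}
$$

The main difficulty is that users overlap and their lists are revised as feedback arrives. The list chosen for a user is therefore not always the list she receives. The proof in [1] first passes to identical rewards, at the price of an instance-dependent constant. It then compares the optimal, initial and revised lists through three couplings, and estimates a delayed sum of confidence widths.

Our proof never compares these lists. We value the unsent messages of all active users at the current indices. While the indices are optimistic, an arrival adds at least the optimal payoff to this total, and a revision cannot lower it. Sending a message turns part of the total into reward, losing in expectation at most the estimation error of the parameters it samples. The remaining loss comes from updating the indices. That loss is logarithmic, because the $n$th observation lowers an index by at most $1/n$. Summing over periods gives (1), with constants that do not depend on the click or staying probabilities.

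**Related work.** Kveton et al. [2] analyze cascading bandits by charging regret only to observed items. Cao and Sun [3] add abandonment and unequal rewards. Cao, Sun and Shen [4] also study algorithms that adjust a user's list while she is being served.

Several of our ingredients are known. The indices and their concentration argument come from Auer et al. [5]. Lemma 4.2 is a variant of the monotonicity lemmas in [1, 3]. Inequality (7) is the usual one-step Bellman error estimate for optimistic algorithms [6], and a similar recursion is used for cascades in [7]. Handling delay by counting outstanding feedback follows Joulani et al. [8]. Efroni et al. [9] bound regret through the total decrease of optimistic values in episodic reinforcement learning. Our contribution is to combine these ideas through one potential over all active users, with Lemma 4.3 controlling its drift.

## 2 Problem formulation

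We follow the setting and algorithm as they are used in the supplementary material of [1], where (1) is proved, and make the probabilistic conventions explicit.

### 2.1 Setting

There are $N$ messages. Message $i$ has a known reward $R_i\in[0,R_{\max}]$ and an unknown attraction probability $v_i$. User $r$ arrives in period $r$, for $r=1,\dots,T$. The agent assigns her a list of $m_r$ distinct messages, where $1\le m_r\le M\le N$. The number $m_r$ fixes her frequency and hence her sending times. All we use about these times is that they lie in $\{r,\dots,r+D\}$, where $D\ge1$.

On receiving message $i$, the user clicks with probability $v_i$, in which case the agent earns $R_i$ and she leaves. If she does not click, she stays with an unknown probability $q(m_r)$ and abandons the system otherwise. She also leaves when her list runs out. A user is *active* from her arrival until she leaves, whether or not the agent has learned of her departure. Messages to inactive users have no effect and produce no feedback.

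Messages are processed one at a time. When one is sent to an active user in period $t$, a delay $\tau\in\{0,\dots,\tau_{\max}\}$ is drawn first. The response is then drawn with the probabilities above, conditionally on everything drawn so far. It is reported at the end of period $t+\tau$. In particular, this covers any bounded delays that are independent of the responses.

Write $\theta=(\mathbf v,\mathbf q)$, and let $i\oplus L$ be message $i$ followed by the list $L$. For a user who was assigned $m$ messages in total, the expected payoff of a remaining list satisfies

$$
V_m(\emptyset;\theta)=0,\qquad V_m(i\oplus L;\theta)=v_iR_i+(1-v_i)\,q(m)\,V_m(L;\theta). \tag{2}
$$

Let $V^*=\max_{m\le M}\max_{|S|=m}V_m(S;\theta)$. The regret $\mathrm{Reg}(T)$ is $TV^*$ minus the expected total reward from the $T$ users. Our proof counts only rewards from messages sent by period $T$, so it applies whether or not the last lists are completed.

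### 2.2 Algorithm

Let $a$ range over the $N+M$ coordinates of $\theta$. An *$a$-trial* is a user decision with success probability $\theta_a$. Thus sending message $i$ to an active user $r$ produces a trial for $v_i$ and, if she does not click, a trial for $q(m_r)$.

Let $n_a(t)$ be the number of $a$-trials reported by the end of period $t$, and let $c_a(t)$ be the number of successes among them. The UCB index is

$$
u_a(t)=\min\left\{1,\ \frac{c_a(t)}{n_a(t)}+\sqrt{\frac{2\log t}{n_a(t)}}\right\},
$$

with $u_a(t)=1$ when $n_a(t)=0$. Truncation allows the indices to serve as probabilities in (2). It is implicit in the couplings of [1], which compare the indices with uniform variables on $[0,1]$.

In each period $t$, the algorithm takes three steps.

1. For the new user, choose $m$ and a list $S$ of length $m$ that maximize $V_m(S;u(t-1))$.
2. Whenever a message is due for a user $r$, revise the unsent part of her list. Among lists of the same length made of messages not yet sent to her, choose one that maximizes $V_{m_r}(\,\cdot\,;u(t-1))$. Send its first message.
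3. Collect the reports and compute $u(t)$.

The proof uses only one property of the revision in Step 2: it does not lower $V_{m_r}(\,\cdot\,;u(t-1))$. The result therefore holds for every revision rule with this property, including keeping the initial list.

## 3 Notations

- $w_a$: equals $1$ for an attraction probability and $M$ for a staying probability. Each user makes at most $w_a$ trials for coordinate $a$.
- $K=\sum_a w_a=N+M^2$.
- $H_t$: the event that $0\le u_a(t)-\theta_a\le\sqrt{8\log t/n_a(t)}$ for all $a$ with $n_a(t)\ge1$. The event $H_0$ is certain, and $u(t)\ge\theta$ coordinatewise on $H_t$.
- $e_t$: on $H_{t-1}$, the sum of $u_a(t-1)-\theta_a$ over all trials made in period $t$, where $a$ is the coordinate of the trial. Outside $H_{t-1}$, set $e_t=0$.
- $Y_t$: the reward from messages sent in period $t$.

## 4 Proofs

By scaling, we take $R_{\max}=1$ in all proofs. The map $(v,q,W)\mapsto vR_i+(1-v)qW$ sends $[0,1]^3$ into $[0,1]$ and is 1-Lipschitz in each argument. Induction in (2) then shows that, for any list $L$ of at most $M$ distinct messages and any $x,y\in[0,1]^{N+M}$,

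$$
0\le V_m(L;x)\le1,\qquad |V_m(L;x)-V_m(L;y)|\le\sum_a w_a|x_a-y_a|. \tag{3}
$$

We also use Hoeffding's inequality [10]: the average of $n$ independent Bernoulli($p$) variables differs from $p$ by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

**Lemma 4.1** *For every $t\ge1$, $P(H_t^c)\le2K/t^3$.*

*Proof.* Fix $a$ and $t$. List the $a$-trials reported by the end of period $t$ in the order in which they were made. There are at most $w_at$ of them. Extend the list with independent Bernoulli($\theta_a$) variables.

Whether a trial belongs to the list is settled before its outcome is drawn. Hence each term is Bernoulli($\theta_a$) given the preceding terms, and the sequence is i.i.d. For each $n\le w_at$, the average of its first $n$ terms differs from $\theta_a$ by more than $\sqrt{2\log t/n}$ with probability at most $2/t^4$. If no such deviation occurs for any $a$ and $n$, then $H_t$ holds. A union bound over these $Kt$ pairs completes the proof. □

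**Lemma 4.2** *If $u\in[0,1]^{N+M}$ and $u\ge\theta$, then $\max_{m\le M}\max_{|S|=m}V_m(S;u)\ge V^*$.*

*Proof.* Write $u=(\bar{\mathbf v},\bar{\mathbf q})$ and fix $m$. We show by induction that every list $L$ has a sublist $L'$ with $V_m(L';u)\ge V_m(L;\theta)$. This is clear for the empty list. Given $L'$ for $L$, put $W=V_m(L';u)$. Then

$$
V_m(i\oplus L;\theta)\le v_iR_i+(1-v_i)\,\bar q(m)W.
$$

If $R_i\ge\bar q(m)W$, replacing $v_i$ by $\bar v_i$ does not lower the right side, so the sublist $i\oplus L'$ works. Otherwise the right side is at most $W$, so $L'$ works.

Apply this to an optimal list and append the deleted messages at the end. This restores its length and cannot lower the payoff. □

**Lemma 4.3** *For every $a$, on every sample path,*

$$
\sum_{t=1}^T|u_a(t)-u_a(t-1)|\le2\bigl(1+\log(MT)\bigr).
$$

*Proof.* Pass from $u_a(t-1)$ to $u_a(t)$ by first advancing the clock and then adding the new reports one at a time. Advancing the clock cannot lower the index. With $n$ reports and $c$ successes, the index $u$ satisfies

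$$
nu=\min\{n,\ c+\sqrt{2n\log t}\},
$$

and adding a report cannot lower this quantity. The $n$th report therefore gives $u_{\rm new}\ge(1-1/n)u_{\rm old}\ge u_{\rm old}-1/n$.

There are at most $MT$ reports, so the decreases sum to at most $1+\log(MT)$. The index starts at its largest possible value, so the increases sum to no more than the decreases. □

**Lemma 4.4** *Let $B=D+\tau_{\max}+1$. Then*

$$
\sum_{t=1}^T E[e_t]\le6K\sqrt{T\log T}+(N+M)B.
$$

*Proof.* Fix $a$, and rank the users who make an $a$-trial by the order of their first such trial.

Suppose that the user of rank $j>B$ makes an $a$-trial in period $t$. Among the users of ranks $1,\dots,j$, at least $j-B$ arrived by period $t-B$. All their trials were reported by the end of period $t-1$, so $n_a(t-1)\ge j-B$. By the definition of $H_{t-1}$, the $a$-trials of users with rank above $B$ contribute to $\sum_te_t$ at most

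$$
\sum_{k=1}^Tw_a\sqrt{\frac{8\log T}{k}}\le6w_a\sqrt{T\log T}.
$$

Now consider the users of rank at most $B$. Each of their $a$-trials contributes at most $1-\theta_a$, which is its conditional probability of failure. The user's rank is determined before the outcome is drawn, so the expected contribution is at most the expected number of failures among these trials. A user fails at most one $a$-trial, since she skips a given message at most once and abandons at most once. The expected contribution is therefore at most $B$.

Summing over $a$ proves the lemma. □

**Theorem 4.5** *In the setting of Section 2, for every $T\ge2$, the algorithm satisfies*

$$
\mathrm{Reg}(T)\le R_{\max}\Bigl[6K\sqrt{T\log T}+2N\tau_{\max}+DK(11+4\log T)\Bigr], \tag{4}
$$

*where $K=N+M^2$. In particular, (1) holds with $C_1=21DR_{\max}$ and $C_2=2R_{\max}$.*

*Proof.* If $T<M$, then $\mathrm{Reg}(T)\le T\le K$ and both claims hold. Assume $T\ge M$.

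Let $L_r^t$ be the unsent list of user $r$ at the end of period $t$. Summing over the users who are active at that time, define

$$
\Phi_t=\sum_rV_{m_r}(L_r^t;u(t)),\qquad \Phi_t^-=\sum_rV_{m_r}(L_r^t;u(t-1)),
$$

and set $\Phi_0=0$. Only users $t-D+1,\dots,t$ can appear, so both sums lie in $[0,D]$.

Let $G_t=Y_t+\Phi_t^--\Phi_{t-1}$. This is the gain in reward plus potential during period $t$, before the indices are updated. Telescoping gives

$$
\mathrm{Reg}(T)\le TV^*-\sum_{t=1}^TE[Y_t]=\sum_{t=1}^TE[V^*-G_t]+\sum_{t=1}^TE[\Phi_t^--\Phi_t]+E[\Phi_T]. \tag{5}
$$

The last term is at most $D$. For the middle term, (3) and Lemma 4.3 give

$$
\sum_{t=1}^T(\Phi_t^--\Phi_t)\le D\sum_aw_a\sum_{t=1}^T|u_a(t)-u_a(t-1)|\le2DK(1+2\log T). \tag{6}
$$

For the first term, condition on the history through period $t-1$ and suppose that $H_{t-1}$ holds. Write $u(t-1)=(\bar{\mathbf v},\bar{\mathbf q})$. Three kinds of event contribute to $G_t$.

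*The arrival* contributes at least $V^*$, by Step 1 and Lemma 4.2.

*A revision* contributes a nonnegative amount, because the old list is among the candidates in Step 2.

*A message to an active user* exchanges potential for reward. Let her list be $i\oplus L$ and her total number of messages be $m$, and put $W=V_m(L;u(t-1))$. Before the message, her term in the potential is $\bar v_iR_i+(1-\bar v_i)\bar q(m)W$. Afterwards, her reward plus her term has conditional mean $v_iR_i+(1-v_i)q(m)W$. The expected loss is the difference,

$$
\begin{aligned}
&(\bar v_i-v_i)\bigl(R_i-\bar q(m)W\bigr)+(1-v_i)\bigl(\bar q(m)-q(m)\bigr)W\\
&\qquad\le(\bar v_i-v_i)+(1-v_i)\bigl(\bar q(m)-q(m)\bigr).
\end{aligned} \tag{7}
$$

The message always produces a trial for $v_i$, and it produces one for $q(m)$ with probability $1-v_i$. So the right side of (7) is exactly its conditional expected contribution to $e_t$.

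Adding these contributions gives $E[(V^*-G_t)\mathbf 1(H_{t-1})]\le E[e_t]$. Outside $H_{t-1}$, we use $V^*-G_t\le1+D$. Lemma 4.1 gives $\sum_{t=1}^TP(H_{t-1}^c)\le3K$. By Lemma 4.4,

$$
\sum_{t=1}^TE[V^*-G_t]\le6K\sqrt{T\log T}+(N+M)(D+\tau_{\max}+1)+3K(D+1). \tag{8}
$$

Substitute (6) and (8) into (5). Since $N+M\le\min\{2N,K\}$ and $D+1\le2D$, we obtain (4). Finally, $11+4\log T\le15\sqrt{T\log T}$ for $T\ge2$, which gives (1) with the stated constants. □

**Remark 4.6** The constants in the proof in [1] also depend on $D$, mainly through the delay term. When $\tau_{\max}\ge1$, our dependence on $D$ can be placed entirely in that term. Take $R_{\max}=1$. If $T\le K^2$, then $\mathrm{Reg}(T)\le T\le K\sqrt T$. Otherwise $K/N\le1+M\le2T^{1/4}$, and with $\ell=11+4\log T$,

$$
DK\ell\le ND^2+\frac{K^2\ell^2}{4N}\le ND^2+\tfrac12KT^{1/4}\ell^2.
$$

Since $T^{1/4}\ell^2=O(\sqrt{T\log T})$ for $T\ge2$, the bound (1) also holds with $C_1$ an absolute multiple of $R_{\max}$ and $C_2=(D^2+2)R_{\max}$.
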